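\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\s}{\mathbf{s}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bo}{\mathbf{o}}
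\newcommand{\Ball}{\mathsf{B}}
\newcommand{\eps}{\varepsilon_N}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Hel}{\operatorname{Hel}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\tr}{\operatorname{tr}}

\title{Supervision Breaks the Root-$N$ Barrier\\ in Multi-Trial Source Separation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how accurately an unmixing matrix can be estimated from $N$ labeled trials when each label is an unknown function of one independent source. Without labels, the error cannot decay faster than $N^{-1/2}$. We show that exact labels give a polynomially faster rate, although neither the source distributions nor the labeling functions are known. We find the minimax rate up to constants, for continuous labels at every noise level and for exact binary labels, at every smoothness $\beta>0$. For exact continuous labels and trials of length $T\ge6$, it is $N^{-1/2-\beta/T}$ when $\beta\ge1$ and $N^{-1/2-\beta/(T-2+2\beta)}$ when $\beta<1$. In the second regime, the optimal method draws information from variation in the labels that is too fine to be learned.
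\end{abstract}

\section{Introduction}\label{sec:intro}

Independent component analysis (ICA) models a signal $\z\in\R^{C\times T}$, with $C$ channels and $T$ samples, as
\begin{align}
\z=\A\s,\label{eq:ica}
\end{align}
where $\A$ is invertible and the rows $\s_1,\dots,\s_C\in\R^T$ of $\s$ are independent. The aim is to recover the rows $\w_1,\dots,\w_C$ of the unmixing matrix $\W=\A^{-1}$. In many experiments the signal is recorded over repeated trials, and each trial carries labels. \citet{mehta2025} use such labels by tying the $m$-th label to the $m$-th source through a jointly learned prediction model. In their simulations the labels are exact functions of the sources. A little supervision made their optimization more reliable, but more of it \emph{increased} the final error. This raises a statistical question: if the prediction model is unknown, can labels make the unmixing matrix substantially more accurate, and by how much?

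Precisely, we observe $N$ independent trials $(\z_i,y_{i,1},\dots,y_{i,M})$ from \eqref{eq:ica}, with $M\le C$. The labels are either continuous or binary:
\begin{align}
y_m=f_m(\s_m)+\sigma\xi_m\qquad\text{or}\qquad y_m=\ind\{\s_m\in S_m\}.\label{eq:labels}
\end{align}
Here $\xi_m$ is independent standard Gaussian noise, and $\sigma\in[0,1]$ may depend on $N$. We set $\sigma=0$ for binary labels. The function $f_m$, or the boundary of $S_m$, is unknown and has smoothness $\beta>0$. The source distributions are unknown as well.

\paragraph{Contributions}
For fixed $C\ge2$ and $T\ge6$, we prove that the minimax error for a labeled row $\w_m$ is of order $\eps/\sqrt N$, where
\begin{align}
\eps:=\begin{cases}
\sigma+N^{-\beta/\min\{T,\;T-2+2\beta\}}&\text{for continuous labels,}\\[2pt]
N^{-\beta/(2\min\{T-1+\beta,\;T-2+2\beta\})}&\text{for binary labels.}
\end{cases}\label{eq:rate}
\end{align}
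The upper and lower bounds match without logarithmic factors. The result has three ingredients. The first is a row update that converts \emph{any} predictor with error $e$ into an unmixing error of order $(\sigma+e)/\sqrt N$, up to terms that shrink under iteration. It is optimal for $\beta\ge1$. The second is an update built from pairs of unusually close trials. For $\beta<1$, we show that it reaches the rate whenever nearest-neighbor prediction may be too inaccurate to do so. The third is a lower bound that applies to exact labels, where no observation noise is available to make two hypotheses overlap. We derive the estimator in Sec.~\ref{sec:methods}, state the rates in Sec.~\ref{sec:results}, and give the proofs in the appendices.

\paragraph{Related Work}
For regular source densities, the statistical theory of ICA is a root-$N$ theory. \citet{amari1997} describe its estimating functions, \citet{samarov2004} attain the root-$N$ rate with unknown densities, and \citet{chen2006} attain the efficiency bound. \citet{auddy2023} find the dependence on dimension, and \citet{bi2026} study that dependence when data come from several environments. The superefficiency of \citet{amari1999} concerns covariances between recovered signals, not the error of $\W$. Auxiliary variables have also been used to obtain identifiability in nonlinear ICA \citep{hyvarinen2019}. \citet{mehta2025} prove descent and stationarity for their algorithm, and do not study estimation error.

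Model \eqref{eq:labels} is a structured multi-index model, for which the usual guarantee is again root-$N$ \citep{hardle1989,ma2012,klock2021}. Our first update combines the estimating functions of \citet{amari1997} with residualization and sample splitting, as in \citet{ma2012} and \citet{chernozhukov2018}. Its rate has an analogue in Monte Carlo integration, where learned control variates give $N^{-1/2}(\sigma+N^{-\beta/T})$ \citep{bakhvalov1959,blanchet2023}. The binary exponent for $\beta\ge1$ similarly appears for functionals of a boundary \citep{korostelev1993}. Our predictors are standard; see \citet{krieg2022} for recovery from random points. Pairs closer than the typical spacing are used to estimate quadratic functionals by \citet{bickel1988} and \citet{robins2008}. To our knowledge, the rates \eqref{eq:rate} for source separation, the pair update, and the lower bound construction are new.

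\section{Methods}\label{sec:methods}

\paragraph{Statistical Model}
Let $|\cdot|$ be the Euclidean or Frobenius norm and $\Ball_r\subset\R^T$ the centered open ball of radius $r$. The H\"older norm $\|\cdot\|_{C^\beta}$ controls derivatives up to order $k=\lceil\beta\rceil-1$ and the $(\beta-k)$-H\"older constant of those of order $k$. Fix $L\ge1$.

\begin{assumption}[Regular Sources]\label{asm:sources}
The rows of $\W$ have unit norm and $|\A|\le L$. Each $\s_c$ is centered, with $\operatorname{Cov}(\s_c)\succeq\mathbf I/L$ and $\Ex e^{|\s_c|/L}\le L$. It has a density $p_c\le L$ such that $\sqrt{p_c}\in H^1(\R^T)$, $\|\nabla\sqrt{p_c}\|_{L^2}\le L$, and $p_c\ge1/L$ on $\Ball_{10}$.
\end{assumption}

The sources may be Laplace or Gaussian, and may be dependent across time. The radii are a choice of units for $\z$.

\begin{assumption}[Informative Labels]\label{asm:labels}
For continuous labels, $|f_m|\le L$ and $\|f_m\|_{C^\beta(\Ball_{10})}\le L$. For binary labels:
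\begin{itemize}
\item if $\beta\le1$, then $\operatorname{vol}\{\bu\in\Ball_{10}:\operatorname{dist}(\bu,\partial S_m)\le r\}\le Lr^\beta$ for all $r\le1$;
\item if $\beta>1$, then $S_m$ agrees in $\Ball_{10}$ with $\{f_m>0\}$, where $\|f_m\|_{C^\beta(\Ball_{10})}\le L$ and $|f_m|+|\nabla f_m|\ge1/L$ on $\Ball_{10}$.
\end{itemize}
In all cases, the regression function $f_m$ or $\ind_{S_m}$ is at distance at least $1/L$ from the constants in $L^2(\Ball_1)$.
\end{assumption}

Constants in $\lesssim$ depend only on $(C,T,\beta,L)$, and all $O_P$ statements are uniform over the model and over $\sigma$. We write
\[
h_0:=N^{-1/T},\qquad \gamma:=\min\{\beta,1\}\ \text{ (continuous labels)},\qquad \gamma:=\tfrac12\min\{\beta,1\}\ \text{ (binary labels)}.
\]

\paragraph{Initialization}
Fix $m\le M$. Write $y=y_m$ and $\w=\w_m$, and let $\ba$ be the $m$-th column of $\A$. Split the trials into $2K+1$ folds of size $n=\lfloor N/(2K+1)\rfloor$, where $K$ is a constant. Fold $0$ provides a starting point.

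\begin{lemma}\label{lem:pilot}
There are unit-vector estimators $\hat\ba$ and $\hat\w$ with $\sin\angle(\hat\ba,\ba)+\sin\angle(\hat\w,\w)=O_P(N^{-1/2})$.
\end{lemma}

The model is invariant under changing the sign of a source, so in the analysis we take $\hat\w$ close to $\w$ rather than $-\w$.

\paragraph{Unmixing Row Update}
Let the columns of $\Q\in\R^{C\times(C-1)}$ be an orthonormal basis of $\hat\ba^\perp$. Let $\A_-$ and $\s_-$ collect the mixing columns and sources other than the $m$-th. Given a current row $\hat\w$, the estimated source is $\x:=\z^\top\hat\w$. From here through Appx.~\ref{sec:upper}, we reuse $\s$ for the labeled source at the current scale, so that
\begin{align}
\x=\s+\V^\top\bb,\qquad \s:=(\ba^\top\hat\w)\,\s_m,\qquad \V:=\Q^\top\A_-\s_-,\qquad \bb:=(\A_-^\top\Q)^{-1}\A_-^\top\hat\w.\label{eq:decomp}
\end{align}
The matrix $\V$ is centered and independent of $(\s,y)$. The vector $\bb$ is the error to be removed. Put $F(\bu):=\Ex[y\mid\s=\bu]$.

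Let $\Gamma$ be the covariance of $\V$, viewed as an operator on $\R^{(C-1)\times T}$. Let $\hat\Gamma$ be the empirical second moment of $\Q^\top\z$ on fold $0$. Define $\tilde\V:=\Gamma^{-1}\V$ and its observable version $\hat\V:=\hat\Gamma^{-1}(\Q^\top\z)$. Then
\begin{align}
\Ex\tilde\V=0,\qquad \Ex[\tilde\V\mathbf H\V^\top\bb]=\tr(\mathbf H)\,\bb\quad\text{for all }\mathbf H\in\R^{T\times T}.\label{eq:white}
\end{align}
For a field $\Psi:\R^T\times\R\to\R^T$, a first-order expansion therefore suggests $\Ex[\tilde\V\Psi(\x,y)]\approx J\bb$ with $J=\Ex\dv\Psi(\s,y)$. In each round, we build $\Psi$ on a fresh \emph{training} fold. On a fresh \emph{evaluation} fold, we compute an estimate $\hat J$ and set
\begin{align}
\hat\g:=\frac1n\sum_{i}\hat\V_i\Psi(\x_i,y_i),\qquad \hat\w\gets\hat\w-\Q\hat\g/\hat J.\label{eq:update}
\end{align}
The new error is exactly $\bb^+=\bb-\hat\g/\hat J$. We use two fields.

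\paragraph{Residual Field}
Given a predictor $\hat F$ with values in $[-L,L]$, take
\[
\Psi(\x,y)=(y-\hat F(\x))\,\psi(\x),\qquad
\hat J=\frac1n\sum_i\sum_{t=1}^T\frac{\Psi_t(\x_i+N^{-1/4}\e_t,y_i)-\Psi_t(\x_i,y_i)}{N^{-1/4}}.
\]
We choose $\psi$ to maximize $|\hat J|$ over a fixed finite family of smooth fields supported in $\Ball_2$, and skip the update if $|\hat J|<c_0$. Lem.~\ref{lem:family} supplies the family and $c_0>0$. No smoothness of $\hat F$ is required.

\begin{proposition}\label{prop:residual}
Suppose that $|\bb|=O_P(\delta)$ with $\delta\le N^{-1/2}$. Let $\hat F$ be computed without the evaluation fold, with $\|\hat F-F\|_{L^2(\Ball_2)}=O_P(e)$. Then the residual update gives
\[
|\bb^+|=O_P\big(N^{-1/2}(\sigma+e+\delta^\gamma)+N^{-\gamma/4}\delta\big).
\]
\end{proposition}

To state what prediction achieves, let $\omega(r):=\sup_{|\bu|\le r}\|F(\cdot+\bu)-F\|_{L^2(\Ball_2)}$, and consider the condition
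\begin{align}
\omega(r)\lesssim\eps\,r/h_0\qquad\text{for }h_0\le r\le1.\label{eq:easy}
\end{align}

\begin{lemma}\label{lem:predict}
Suppose that $|\bb|=O_P(\delta)$ with $\delta\le N^{-1/2}$. There is a predictor, computed from the pairs $(\x_j,y_j)$ of the training fold, such that $\|\hat F-F\|_{L^2(\Ball_2)}=O_P(\eps+\delta^\gamma)$ whenever $\beta>1$ or \eqref{eq:easy} holds.
\end{lemma}

We always have $\omega(r)\lesssim r^\gamma$. Hence \eqref{eq:easy} holds if $h_0^\gamma\le\eps$, which includes the case $\beta=1$.

\paragraph{Pair Field}
What remains is the \emph{rough regime}, in which $\beta<1$ and $h:=\eps^{1/\gamma}<h_0$. Here $F$ may vary at scales below the spacing $h_0$ of the training inputs. A predictor cannot learn this variation, but about $N^2h^T$ pairs of trials are close enough to detect it.

Let $\mathsf k$ be a smooth radial probability density, supported in $\Ball_2$ and bounded below on $\Ball_1$. Put $\mathsf k_r=r^{-T}\mathsf k(\cdot/r)$ and
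\[
\kappa(\bu):=\frac{\bu}{T\operatorname{vol}(\Ball_1)\,|\bu|^T}\int_{|\bv|\le|\bu|}(\mathsf k_{h_0}-\mathsf k_h)(\bv)\,d\bv .
\]
This is the Newtonian field of two opposite smooth charges. It is smooth, and by scaling
\begin{align}
\dv\kappa=\mathsf k_{h_0}-\mathsf k_h,\qquad |\nabla^j\kappa(\bu)|\lesssim(|\bu|+h)^{1-T-j}\,\ind\{|\bu|\le2h_0\}\quad(j=0,1,2).\label{eq:kappa}
\end{align}
With $j$ ranging over the training fold, take
\[
\Psi(\x,y)=\frac1n\sum_j\ind\{\x_j\in\Ball_4\}\,(y-y_j)^2\,\kappa(\x-\x_j),\qquad \hat J_{\rm pair}=\frac1n\sum_i\dv\Psi(\x_i,y_i).
\]
By \eqref{eq:kappa}, $\hat J_{\rm pair}$ measures how much more the labels differ at distance $h_0$ than at distance $h$. Thus the quantity that obstructs prediction is also the denominator of this update. This gives a dichotomy.

\begin{proposition}\label{prop:pair}
In the rough regime, suppose that $|\bb|=O_P(\delta)$ with $\delta\le N^{-1/2}$. There is a number $J$, determined by the earlier folds, such that $\hat J_{\rm pair}=J+O_P(N^{-1/12}\eps^2)$ and the following hold.
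\begin{enumerate}
\item[(a)] On the event $\hat J_{\rm pair}\ge\eps^2$, the pair update gives $|\bb^+|=O_P(N^{-1/2}\eps+N^{-1/12}\delta)$.
\item[(b)] Outside an event of vanishing probability, $J\le2\eps^2$ implies \eqref{eq:easy}.
\end{enumerate}
\end{proposition}

\begin{algorithm}[t]
\caption{Supervised Refinement of One Unmixing Row}\label{algo}
\begin{algorithmic}[1]
\State \textbf{Input:} label index $m$, parameters $(\beta,\sigma,L)$, number of rounds $K$.
\State Compute $\hat\ba,\hat\w,\Q,\hat\Gamma$ on fold $0$.
\For{$k=1$ \textbf{to} $K$}
\State Compute $\x_i$ and $\hat\V_i$ on the training fold $2k-1$ and the evaluation fold $2k$.
\If{the regime is rough and $\hat J_{\rm pair}\ge\eps^2$}
\State Apply \eqref{eq:update} with the pair field.
\Else
\State Fit $\hat F$ as in Lem.~\ref{lem:predict} and apply \eqref{eq:update} with the residual field.
\EndIf
\EndFor
\State \Return $\hat\w_m=\hat\w/|\hat\w|$.
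\end{algorithmic}
\end{algorithm}

\section{Statistical Results}\label{sec:results}

Throughout, $C\ge2$, $T\ge6$, $\beta>0$, and $\eps$ is given by \eqref{eq:rate}.

\begin{theorem}\label{thm:upper}
Under Asms.~\ref{asm:sources} and \ref{asm:labels}, there is $K=K(\beta,T)$ such that, for each $m\le M$, the output of Alg.~\ref{algo} satisfies
\[
\sin\angle(\hat\w_m,\w_m)=O_P\big(\eps/\sqrt N\big).
\]
\end{theorem}

\begin{theorem}\label{thm:lower}
If $L$ is large enough in terms of $(C,T,\beta)$, there is $c_1>0$ such that, for all large $N$ and each $m\le M$,
\[
\inf_{\hat\w_m}\ \sup\ \Prob\big(\sin\angle(\hat\w_m,\w_m)\ge c_1\eps/\sqrt N\big)\ge\tfrac14 .
\]
The supremum is over models satisfying Asms.~\ref{asm:sources} and \ref{asm:labels}. The bound holds even if each source is known to have i.i.d.\ Laplace entries.
\end{theorem}

The proofs are in Appxs.~\ref{sec:upper} and \ref{sec:lower}.

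\paragraph{Effect of Supervision}
For an estimate $\hat\W$ with unit rows, let $R_{jc}=|[\hat\W\A]_{jc}|$. Its Amari distance is
\[
\sum_j\Big(\sum_c\frac{R_{jc}}{\max_{c'}R_{jc'}}-1\Big)+\sum_j\Big(\sum_c\frac{R_{cj}}{\max_{c'}R_{c'j}}-1\Big).
\]

\begin{corollary}\label{cor:amari}
Let $L$ be large. If $M=C$, the minimax rate in Amari distance is $\eps/\sqrt N$. If $0\le M<C$, it is no faster than $1/\sqrt N$.
\end{corollary}

A single unlabeled source therefore hides the gain from the Amari distance, although each labeled row still attains the faster rate. The simulations of \citet{mehta2025} have $M=3$ and $C=10$, so row-wise errors would be needed to see a change of rate in that design.

\paragraph{Effect of Smoothness}
Take exact continuous labels. For $\beta\ge1$, the rate is the classical prediction error $N^{-\beta/T}$ divided by $\sqrt N$. For $\beta<1$ it is strictly faster than that. The lower bound explains the exponent. It perturbs a fixed link at scale $h\le h_0$ with amplitude $h^\beta$, and bounds the information about $\w_m$ by a multiple of
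\[
Nh^{-2\beta}+N^2h^{T-2}.
\]
The first term comes from single trials and the second from close pairs. When $\beta\ge1$, the sum has smallest order at $h=h_0$. When $\beta<1$, the terms balance at the finer scale $h=N^{-1/(T-2+2\beta)}$.

\section{Conclusion}\label{sec:conclusion}

Labels can change the rate at which independent sources are separated, and we have identified that rate for continuous and binary supervision. The results are asymptotic for fixed $C$ and $T$, and the estimator uses $(\beta,\sigma,L)$. For long trials, the gain over a full H\"older class is small unless $\beta$ is large. Prop.~\ref{prop:residual} then applies to any structured model that predicts better. We have not optimized computation, and our predictor for smooth class boundaries is an exhaustive search. Adaptation, trials with $T\le5$, and randomly flipped binary labels remain open.

\begin{thebibliography}{99}\small
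\bibitem[Amari(1999)]{amari1999} S.-i. Amari. Superefficiency in blind source separation. \emph{IEEE Trans. Signal Process.}, 47, 1999.
\bibitem[Amari and Cardoso(1997)]{amari1997} S.-i. Amari and J.-F. Cardoso. Blind source separation: semiparametric statistical approach. \emph{IEEE Trans. Signal Process.}, 45, 1997.
\bibitem[Auddy and Yuan(2023)]{auddy2023} A. Auddy and M. Yuan. Large dimensional independent component analysis: statistical optimality and computational tractability. arXiv:2303.18156, 2023.
\bibitem[Bakhvalov(1959)]{bakhvalov1959} N. S. Bakhvalov. On the approximate calculation of multiple integrals. 1959. Translated in \emph{J. Complexity}, 31, 2015.
\bibitem[Bi et~al.(2026)]{bi2026} Y. Bi, Y. Guo, J. Cai, X. Li, Z. Li, and V. D. Calhoun. From quadratic to linear sample complexity in multi-environment independent component analysis. arXiv:2611.06228, 2026.
\bibitem[Bickel and Ritov(1988)]{bickel1988} P. J. Bickel and Y. Ritov. Estimating integrated squared density derivatives: sharp best order of convergence estimates. \emph{Sankhy\=a A}, 50, 1988.
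\bibitem[Blanchet et~al.(2023)]{blanchet2023} J. Blanchet, H. Chen, Y. Lu, and L. Ying. When can regression-adjusted control variates help? Rare events, Sobolev embedding and minimax optimality. arXiv:2305.16527, 2023.
\bibitem[Chen and Bickel(2006)]{chen2006} A. Chen and P. J. Bickel. Efficient independent component analysis. \emph{Ann. Statist.}, 34, 2006.
\bibitem[Chernozhukov et~al.(2018)]{chernozhukov2018} V. Chernozhukov, D. Chetverikov, M. Demirer, E. Duflo, C. Hansen, W. Newey, and J. Robins. Double/debiased machine learning for treatment and structural parameters. \emph{Econom. J.}, 21, 2018.
\bibitem[H\"ardle and Stoker(1989)]{hardle1989} W. H\"ardle and T. M. Stoker. Investigating smooth multiple regression by the method of average derivatives. \emph{J. Amer. Statist. Assoc.}, 84, 1989.
\bibitem[Hyv\"arinen et~al.(2019)]{hyvarinen2019} A. Hyv\"arinen, H. Sasaki, and R. E. Turner. Nonlinear ICA using auxiliary variables and generalized contrastive learning. \emph{AISTATS}, 2019.
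\bibitem[Klock et~al.(2021)]{klock2021} T. Klock, A. Lanteri, and S. Vigogna. Estimating multi-index models with response-conditional least squares. \emph{Electron. J. Stat.}, 15, 2021.
\bibitem[Korostelev and Tsybakov(1993)]{korostelev1993} A. P. Korostelev and A. B. Tsybakov. \emph{Minimax Theory of Image Reconstruction}. Springer, 1993.
\bibitem[Krieg et~al.(2022)]{krieg2022} D. Krieg, E. Novak, and M. Sonnleitner. Recovery of Sobolev functions restricted to iid sampling. \emph{Math. Comp.}, 91, 2022.
\bibitem[Ma and Zhu(2012)]{ma2012} Y. Ma and L. Zhu. A semiparametric approach to dimension reduction. \emph{J. Amer. Statist. Assoc.}, 107, 2012.
\bibitem[Mehta et~al.(2025)]{mehta2025} R. Mehta, M. Piovezan Otto, N. Stanis, A. Yazdan-Shahmorad, and Z. Harchaoui. Supervised stochastic gradient algorithms for multi-trial source separation. arXiv:2508.20618, 2025.
\bibitem[Robins et~al.(2008)]{robins2008} J. Robins, L. Li, E. Tchetgen, and A. van der Vaart. Higher order influence functions and minimax estimation of nonlinear functionals. \emph{IMS Collections}, 2, 2008.
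\bibitem[Samarov and Tsybakov(2004)]{samarov2004} A. Samarov and A. Tsybakov. Nonparametric independent component analysis. \emph{Bernoulli}, 10, 2004.
\bibitem[van der Vaart and Wellner(1996)]{vdvw} A. W. van der Vaart and J. A. Wellner. \emph{Weak Convergence and Empirical Processes}. Springer, 1996.
\bibitem[Yeredor(2000)]{yeredor2000} A. Yeredor. Blind source separation via the second characteristic function. \emph{Signal Process.}, 80, 2000.
\end{thebibliography}

\appendix

\section{Estimation Guarantees}\label{sec:upper}

We treat the initialization, the residual update, the predictors, and the pair update in turn. We then chain the rounds together.

\subsection{Initialization}

We first record that the regression function $F_m$, equal to $f_m$ or $\ind_{S_m}$, satisfies
\begin{align}
\|F_m(\cdot+\bu)-F_m\|_{L^2(\Ball_9)}\lesssim|\bu|^\gamma\qquad\text{for all }\bu\in\R^T.\label{eq:modulus}
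\end{align}
For $|\bu|\ge1/2$ this follows from boundedness. For smaller $\bu$ it is immediate from Asm.~\ref{asm:labels}, except for binary labels with $\beta>1$. In that case, cover $\Ball_{9.5}$ by a fixed grid of small cubes. On a cube containing a zero of $f_m$, some partial derivative of $f_m$ stays bounded away from zero on a larger neighborhood of fixed size. The implicit function theorem then gives:
\begin{itemize}
\item[(G)] in each cube, $S_m$ is empty, full, or one side of the graph of a function of $T-1$ coordinates with bounded $C^\beta$ norm.
\end{itemize}
So the $r$-neighborhood of the boundary has volume $\lesssim r$ in $\Ball_9$, and \eqref{eq:modulus} follows.

The initialization uses derivatives of characteristic functions, a device introduced to unsupervised ICA by \citet{yeredor2000}.

\begin{proof}[Proof of Lem.~\ref{lem:pilot}]
Choose $r_0>0$ with $r_0\Ex|\z|\le1/2$ throughout the model. For $\Omega\in\R^{C\times T}$ with $|\Omega|\le r_0$, we have $|\Ex e^{\mathrm i\langle\Omega,\z\rangle}|\ge1/2$. By independence,
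\[
R(\Omega):=\frac{\Ex[ye^{\mathrm i\langle\Omega,\z\rangle}]}{\Ex e^{\mathrm i\langle\Omega,\z\rangle}}=R_m(\Omega^\top\ba),\qquad
R_m(\bu):=\frac{\Ex[F_m(\s_m)e^{\mathrm i\bu^\top\s_m}]}{\Ex e^{\mathrm i\bu^\top\s_m}} .
\]
Hence $\operatorname{Re}\int_{|\Omega|\le r_0}\nabla R\,(\nabla R)^*\,d\Omega=\lambda_0\ba\ba^\top$, where $\lambda_0=\int_{|\Omega|\le r_0}|\nabla R_m(\Omega^\top\ba)|^2d\Omega$.

We claim that $\lambda_0\gtrsim1$. Otherwise, take a sequence of models with $\lambda_0\to0$. Along a subsequence, $\ba$ converges to a nonzero vector and the measures with densities $p_m$ and $F_mp_m$ converge weakly. By the uniform exponential tails, their Fourier transforms and gradients converge locally uniformly, and the limits are analytic. The limit of $R_m$ equals a constant $c$ near zero. Analyticity then gives $(F_m-c)p_m\to0$ weakly. By \eqref{eq:modulus} and the Kolmogorov--Riesz theorem, a further subsequence has $F_m$ converging strongly in $L^2(\Ball_1)$, while $p_m$ converges weakly there to a function that is at least $1/L$. So $F_m\to c$ in $L^2(\Ball_1)$, contradicting Asm.~\ref{asm:labels}.

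Replace both expectations in $R$ by averages over fold $0$. Each derivative of either average has variance $O(1/n)$ at every $\Omega$. By Sobolev embedding, both errors are $O_P(N^{-1/2})$ in $C^1$ on the ball. The leading eigenvector $\hat\ba$ of the plug-in matrix thus has the stated accuracy. Finally, $\Sigma:=\Ex[\z\z^\top]=\A\operatorname{diag}(\Ex|\s_c|^2)\A^\top$ is well conditioned and $\Sigma^{-1}\ba$ is parallel to $\w$. Take $\hat\w$ parallel to $\hat\Sigma^{-1}\hat\ba$, where $\hat\Sigma$ is the empirical version of $\Sigma$.
\end{proof}

We collect the facts used in each round. For $\bv\perp\ba$, we have $|\A_-^\top\bv|=|\A^\top\bv|\gtrsim|\bv|$. Since $|\Q^\top\ba|=O_P(N^{-1/2})$, the matrices $\A_-^\top\Q$ and $\Gamma$ and their inverses are bounded with probability tending to one. Also $|\hat\Gamma-\Gamma|=O_P(N^{-1/2})$, so
\begin{align}
|\hat\V-\tilde\V|\le O_P(N^{-1/2})\,(|\x|+|\V|),\label{eq:instrument}
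\end{align}
where the random factor is determined by the earlier folds. Initially $|\bb|=O_P(N^{-1/2})$ and $\ba^\top\hat\w=1+O_P(N^{-1/2})$. An update changes $\ba^\top\hat\w$ by $O(|\bb-\bb^+|)$, so the second relation persists as long as the first does. Moreover, $\hat\w=(\ba^\top\hat\w)\w+O(|\bb|)$, which gives $\sin\angle(\hat\w,\w)\lesssim|\bb|$.

In analyzing a round, we condition on the earlier folds and discard events of vanishing probability, so that $\ba^\top\hat\w\in[0.99,1.01]$ and $|\bb|\le N^{-1/4}$. Writing $p$ for the density of $\s$, we have
\begin{align}
\begin{gathered}
p\lesssim1,\qquad\|\nabla p\|_{L^2}\lesssim1,\qquad p\gtrsim1\text{ on }\Ball_9,\\
|F|\le L,\qquad\|F(\cdot+\bu)-F\|_{L^2(\Ball_8)}\lesssim|\bu|^\gamma,\qquad\inf_{c\in\R}\|F-c\|_{L^2(\Ball_2)}\gtrsim1.
\end{gathered}\label{eq:facts}
\end{align}
Every fixed moment of $\V$ is bounded. The density of $\x$ given $\V$ is bounded above, and its unconditional density is bounded below on $\Ball_8$. Conditioning on $\V$ also gives
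\begin{align}
\Ex\big[(1+|\V|)^2\zeta^2\ind\{\x\in\Ball_8\}\big]\lesssim\sigma^2+|\bb|^{2\gamma},\qquad\text{where }\zeta:=y-F(\x).\label{eq:zeta}
\end{align}
Both updates are analyzed through the identity
\begin{align}
\hat J\,\bb^+=(\hat J-J)\bb-(\hat\g-J\bb).\label{eq:newton}
\end{align}

\subsection{Residual Update}

For $\psi\in C_c^\infty(\Ball_2;\R^T)$, let $J_\psi:=\int F\dv(p\psi)$.

\begin{lemma}\label{lem:family}
There are $c_0>0$ and a finite family of such fields with $\max_\psi|J_\psi|\ge2c_0$ for all $(F,p)$ satisfying \eqref{eq:facts}.
\end{lemma}
\begin{proof}
Restrict the pairs $(F,p)$ to $\Ball_2$. Their closure is compact when $F$ carries the strong $L^2$ topology and $p$ the weak $H^1$ topology. Each $J_\psi$ is continuous on this closure. By taking a finite subcover, it suffices to show that every pair in the closure has some $J_\psi\ne0$.

Suppose that all $J_\psi$ vanish, and let $\varphi\in C_c^\infty(\Ball_2;\R^T)$. The field $\varphi/p$ is bounded and in $H^1$. Its mollifications $\psi_j$ converge boundedly almost everywhere and in $H^1$, so $p\psi_j\to\varphi$ in $H^1$. Hence $\int F\dv\varphi=0$ for every $\varphi$. Then $F$ is constant on $\Ball_2$, contradicting the last bound in \eqref{eq:facts}.
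\end{proof}

\begin{proof}[Proof of Prop.~\ref{prop:residual}]
Condition on $\hat F$, put $\hat e=\|\hat F-F\|_{L^2(\Ball_2)}$, and fix $\psi$ in the family. Define
\[
\mu(\bu):=\Ex\Psi(\s+\bu,y)=\int(Fp)(\bv)\,\psi(\bv+\bu)\,d\bv-\int(\hat F\psi)(\bv)\,p(\bv-\bu)\,d\bv .
\]
This function is $C^1$ because $p\in H^1$. Let $\mathbf H:=\int F\,(p\nabla\psi+\psi\nabla p^\top)$, whose trace is $J_\psi$. Then
\[
\nabla\mu(\bu)-\mathbf H=\int Fp\,\big[\nabla\psi(\cdot+\bu)-\nabla\psi\big]+\int\big[(\hat F\psi)(\cdot+\bu)-F\psi\big]\nabla p^\top .
\]
By Cauchy--Schwarz and \eqref{eq:facts},
\begin{align}
|\nabla\mu(\bu)-\mathbf H|\lesssim\hat e+|\bu|^\gamma\qquad\text{for all }\bu.\label{eq:jac}
\end{align}
Independence of $\V$ and $(\s,y)$, together with \eqref{eq:white}, now gives
\[
\Ex[\tilde\V\Psi(\x,y)]=\Ex[\tilde\V\mu(\V^\top\bb)]=J_\psi\bb+O\big(|\bb|(\hat e+|\bb|^\gamma)\big).
\]
Since $y-\hat F(\x)=\zeta+(F-\hat F)(\x)$, we get from \eqref{eq:zeta} that $\Ex[(1+|\V|)^2|\Psi(\x,y)|^2]\lesssim(\sigma+\hat e+|\bb|^\gamma)^2$. This controls the sampling error of $\hat\g$. By \eqref{eq:instrument}, it also controls the effect of replacing $\tilde\V$ by $\hat\V$. As $\delta\le N^{-1/2}$,
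\[
\hat\g-J_\psi\bb=O_P\big(N^{-1/2}(\sigma+e+\delta^\gamma)\big).
\]
The mean of $\hat J$ is the expectation of a sum of difference quotients of $\mu$ at $\V^\top\bb$. By \eqref{eq:jac}, it equals $J_\psi+O(\hat e+N^{-\gamma/4})$. Its standard deviation is $O(N^{-1/4})$. Thus $\Delta:=\max_\psi|\hat J-J_\psi|=O_P(e+N^{-\gamma/4})$.

If the update is made, then $|\hat J|\ge c_0$ and \eqref{eq:newton} gives the claim. If it is skipped, then $\Delta\ge c_0$ by Lem.~\ref{lem:family}. In that case $|\bb^+|=|\bb|\le\Delta|\bb|/c_0$, which also gives the claim.
\end{proof}

\subsection{Predictors}

\begin{proof}[Proof of Lem.~\ref{lem:predict}]
\emph{Continuous labels, or $\beta\le1$.}
Let $k=\lceil\beta\rceil-1$. Choose a unisolvent set for polynomials of degree at most $k$ inside the annulus $\{1/2<|\bu|<1\}$. Surround its points by disjoint balls $O_1,\dots,O_D$ in the annulus. Take them so small that interpolation at any one point from each ball has uniformly bounded weights for evaluation at the origin.

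For $\bv\in\Ball_2$, find the smallest $r=2^lh_0\le1$, $l\ge0$, such that every ball $\bv+rO_\alpha$ contains a training input. Interpolate the labels of the lowest-indexed input in each ball. Let $\hat F(\bv)$ be the value at $\bv$, clipped to $[-L,L]$. If there is no such $r$, set $\hat F(\bv)=0$.

The density of $\x$ is bounded below. So, uniformly in $\bv$, level $l$ is selected with probability $\lesssim e^{-c2^{lT}}$, and no level is selected with probability $\lesssim e^{-cN}$, for some $c>0$. The balls $\bv+2^lh_0O_\alpha$ are disjoint over all $(l,\alpha)$. Given which inputs fall in which balls, each selected pair therefore has the law of $(\x,y)$ conditioned on its ball.

At scale $r$, the contribution of the errors $\zeta_j$ to $\hat F(\bv)$ thus has conditional second moment $\lesssim r^{-T}\Ex[\zeta^2\ind\{|\x-\bv|\le r\}]$. By \eqref{eq:zeta}, this integrates over $\bv\in\Ball_2$ to $O(\sigma^2+|\bb|^{2\gamma})$. The remaining error is that of interpolating $F$ itself. Its conditional second moment integrates to at most a constant times $B(r)^2$. Here $B(r)=r^\beta$ if $\beta>1$, by Taylor's theorem, and $B(r)=\omega(r)$ if $\beta\le1$, since then $\hat F(\bv)$ uses a single input with conditional density $\lesssim r^{-T}$. Therefore
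\[
\Ex\|\hat F-F\|^2_{L^2(\Ball_2)}\lesssim\sigma^2+|\bb|^{2\gamma}+\sum_{l:\,2^lh_0\le1}e^{-c2^{lT}}B(2^lh_0)^2+e^{-cN}\lesssim\eps^2+|\bb|^{2\gamma},
\]
using \eqref{eq:easy} when $\beta\le1$.

\emph{Binary labels with $\beta>1$.}
A bounded subset of $C^\beta$ on a $(T-1)$-dimensional cube has a sup-norm $t$-net of log-cardinality $O(t^{-(T-1)/\beta})$ \citep[Thm.~2.7.1]{vdvw}. By (G), the possible indicators $F$ then have an $\eps^2$-net $\mathcal N$ in $L^1(\Ball_2)$, consisting of indicators, with $\log|\mathcal N|\lesssim\eps^{-2(T-1)/\beta}=N\eps^2$.

Let $\mathcal R(g)=\Prob(g(\x)\ne y,\ \x\in\Ball_2)$, and let $\hat F$ minimize the empirical version $\hat{\mathcal R}$ over $\mathcal N$. By \eqref{eq:zeta}, some $g\in\mathcal N$ has $\mathcal R(g)\lesssim\eps^2+|\bb|$. So $\hat{\mathcal R}(\hat F)=O_P(\eps^2+\delta)$. The Chernoff bound $\Prob(\hat{\mathcal R}(g)\le\mathcal R(g)/2)\le e^{-n\mathcal R(g)/8}$ and a union bound give the same order for $\mathcal R(\hat F)$. Finally, $\|\hat F-F\|_{L^2(\Ball_2)}^2\lesssim\mathcal R(\hat F)+|\bb|$ by \eqref{eq:zeta}, and $\gamma=1/2$.
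\end{proof}

\subsection{Pair Update}

\begin{proof}[Proof of Prop.~\ref{prop:pair}]
By \eqref{eq:rate} and $T\ge6$, we have
\begin{align}
h^\gamma=\eps\ge\sigma,\qquad h_0>h\ge N^{-1/(T-2+2\beta)}\ge N^{-1/4}\ge|\bb|.\label{eq:scales}
\end{align}
Let $(\x',y')$ be an independent training pair and $\xi$ an independent standard Gaussian. For $k\in\{2,4\}$, define
\[
D_k(\bu):=\Ex\big[\ind\{\x'\in\Ball_4\}\,p(\x'+\bu)\,(F(\x'+\bu)+\sigma\xi-y')^k\big].
\]
Integrating over $\s$ shows that, for bounded measurable $g$,
\begin{align}
\Ex\big[\ind\{\x'\in\Ball_4\}(y-y')^kg(\x-\x')\mid\V\big]=\int g(\bu)\,D_k(\bu-\V^\top\bb)\,d\bu.\label{eq:Dk}
\end{align}
Write $y'=F(\x')+\zeta'$ and set $\nu:=6\gamma-2\beta$. Then
\begin{align}
D_2(\bu)\lesssim(|\bu|+h)^{2\gamma},\qquad D_4(\bu)\lesssim(|\bu|+h)^\nu.\label{eq:Dbound}
\end{align}
The first bound follows from \eqref{eq:facts}, \eqref{eq:zeta}, and \eqref{eq:scales}. For binary labels, $D_4=D_2$ and $\nu=2\gamma$. For continuous labels, $\nu=4\beta$, and the second bound follows from the pointwise H\"older condition. In both cases $\nu<4\le T-2$. We will also use $|\bu-\V^\top\bb|+h\le(|\bu|+h)(1+|\V|)$.

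\emph{Means.}
Let $\mu(\bv)=\int\kappa(\bu+\bv)D_2(\bu)\,d\bu$, and define
\[
J:=\tr\nabla\mu(0)=\int(\mathsf k_{h_0}-\mathsf k_h)\,D_2 .
\]
By \eqref{eq:kappa} and \eqref{eq:Dbound}, $|\nabla^2\mu(\bv)|\lesssim(1+|\bv|/h)^2h_0^{2\gamma}/h$. Moreover,
\[
h_0^{2\gamma}/h\le\eps^2h_0^2/h^3\le\eps^2N^{3/(T-2)-2/T}\le\eps^2N^{5/12}.
\]
Taylor's theorem, \eqref{eq:white}, and \eqref{eq:Dk} give, with expectations over both folds,
\begin{align}
\Ex[\tilde\V\Psi(\x,y)]=J\bb+O(\eps^2N^{5/12}|\bb|^2),\qquad \Ex\hat J_{\rm pair}=J+O(\eps^2N^{5/12}|\bb|).\label{eq:pairmean}
\end{align}

\emph{Variances.}
Put $\bar\kappa(\bu)=(|\bu|+h)^{1-T}\ind\{|\bu|\le2h_0\}$ and
\[
\Lambda:=(1+|\V|)\,\ind\{\x'\in\Ball_4\}\,(y-y')^2\,\bar\kappa(\x-\x').
\]
Let $\Lambda_1$ and $\Lambda_2$ be its conditional means given the evaluation trial and the training trial, respectively. By \eqref{eq:Dk} and \eqref{eq:Dbound},
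\[
\Ex\Lambda^2\lesssim\int(|\bu|+h)^{2-2T+\nu}d\bu\lesssim h^{2-T+\nu}.
\]
Given either trial, $\bar\kappa(\x-\x')$ has mean $\lesssim\int\bar\kappa\lesssim h_0$. Conditional Cauchy--Schwarz with weight $\bar\kappa$ therefore yields
\[
\Ex\Lambda_1^2+\Ex\Lambda_2^2\lesssim h_0\int\bar\kappa(\bu)(|\bu|+h)^\nu d\bu\lesssim h_0^{2+\nu}=N^{-1}h_0^{2-T+\nu}\le N^{-1}h^{2-T+\nu}.
\]
By \eqref{eq:scales}, $N^{-1}h^{2-T+\nu}\le h^{\nu+2\beta}=\eps^6$. Consequently, an average over all $n^2$ pairs of any kernel bounded by $\Lambda$ has variance at most
\[
n^{-2}\Ex\Lambda^2+n^{-1}(\Ex\Lambda_1^2+\Ex\Lambda_2^2)\lesssim\eps^6/N .
\]
The kernel of $\hat\g$, with $\tilde\V$ in place of $\hat\V$, is $O(\Lambda)$. That of $\hat J_{\rm pair}$ is $O(\Lambda/h)$. By \eqref{eq:instrument}, using $\hat\V$ adds an error $O_P(N^{-1/2}\Ex\Lambda)$, and $\Ex\Lambda\le(\Ex\Lambda_1^2)^{1/2}\lesssim\eps^3$. Together with \eqref{eq:pairmean}, these bounds give
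\[
\hat\g-J\bb=\eps^2\,O_P(N^{-1/2}\eps+N^{-1/12}\delta),\qquad \hat J_{\rm pair}-J=\eps^2\,O_P(N^{-1/12}).
\]
Part (a) follows from \eqref{eq:newton}.

\emph{Small $J$.}
If $J\le2\eps^2$, then $\int\mathsf k_{h_0}D_2=J+\int\mathsf k_hD_2\lesssim\eps^2$. Let $\Delta(\bu)=\|F(\cdot+\bu)-F\|_{L^2(\Ball_4)}$. The lower bounds on the densities and \eqref{eq:zeta} give $\Delta(\bu)^2\lesssim D_2(\bu)+\eps^2$ for $|\bu|\le1$. So the average of $\Delta^2$ over $\Ball_{h_0}$ is $O(\eps^2)$. For $\bu,\bu'\in\Ball_{h_0/2}$,
\[
\|F(\cdot+\bu)-F\|_{L^2(\Ball_3)}\le\Delta(\bu')+\Delta(\bu-\bu').
\]
Averaging over $\bu'$ bounds the left side by $O(\eps)$. A shift of length at most $r\in[h_0,1]$ is a sum of $O(r/h_0)$ equal shifts of this kind. This proves \eqref{eq:easy}.
\end{proof}

\subsection{Combining the Rounds}

\begin{proof}[Proof of Thm.~\ref{thm:upper}]
Let $\delta_\star=\eps/\sqrt N$. Suppose that a round starts with $|\bb|=O_P(\delta)$, where $\delta_\star\le\delta\le N^{-1/2}$. Whenever Lem.~\ref{lem:predict} applies, Prop.~\ref{prop:residual} gives
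\[
|\bb^+|=O_P(\delta_\star+N^{-1/2}\delta^\gamma+N^{-\gamma/4}\delta).
\]
Now $N^{-1/2}\delta^{\gamma-1}\le N^{-\gamma/2}\eps^{\gamma-1}$, and the right side is at most a negative power of $N$. This is clear if $\gamma=1$. For binary labels with $\beta\ge1$, it holds because $\gamma=1/2$ and $\beta/(2(T-1+\beta))<1/2$. For $\beta<1$, it holds because $\eps\ge N^{-\gamma/4}$. Hence, for some $c=c(\beta,T)\in(0,1/12]$,
\begin{align}
|\bb^+|=O_P\big(\max\{\delta_\star,N^{-c}\delta\}\big).\label{eq:contract}
\end{align}
This covers all cases outside the rough regime.

In the rough regime, the pair update satisfies \eqref{eq:contract} whenever it is selected, by Prop.~\ref{prop:pair}(a). If $J>2\eps^2$, it is selected with probability tending to one. If $J\le2\eps^2$, the residual update also satisfies \eqref{eq:contract}, by Prop.~\ref{prop:pair}(b). So \eqref{eq:contract} holds in every round. Since $\eps\ge N^{-\beta}$, taking $K=\lceil\beta/c\rceil$ completes the proof.
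\end{proof}

\section{Lower Bounds}\label{sec:lower}

We use Le Cam's method with two mixtures. We tilt one unmixing row, draw the labeling function at random, and compare the resulting laws of the data. Since the labels may be exact, the random function must have a nondegenerate joint law at every finite set of points. Its law at a single point must also be independent of that point, so that isolated trials carry little information. We build such a function, prove a Hellinger inequality for it, and then sum over trials.

Write $\Hel(P,Q)=\|\sqrt{dP}-\sqrt{dQ}\|_{L^2}$. This distance dominates total variation and contracts under Markov kernels. Its square is jointly convex and is subadditive over products.

\subsection{A Random Labeling Function}

Fix $d\ge3$. For each level $l\ge1$, take an independent unit-rate Poisson process on $\R^d$. Let $\mathcal P_l$ consist of its points that have no other point within distance $4$; this is Mat\'ern's hard-core thinning. Let $\phi$ be smooth, equal to one on the unit ball, and supported in the ball of radius $2$. Let $\vartheta\in C_c^\infty(-1,1)$ be even and nonnegative with $\int\vartheta^2=1$. With i.i.d.\ coefficients of density $\vartheta^2$, define
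\begin{align}
G(\bu):=\sum_{l\ge1}l^{-2}\sum_{\bo\in\mathcal P_l}\phi(\bu-\bo)\sum_{\alpha\in\mathbb N_0^d}\theta_{l,\bo,\alpha}\Big(\frac{\bu-\bo}{4}\Big)^{\alpha}.\label{eq:field}
\end{align}
The field has three properties.
\begin{enumerate}
\item[(P1)] Bumps of one level have disjoint supports, on which $|(\bu-\bo)/4|\le1/2$. So, for derivatives of any fixed order, the absolute values of the basis functions in \eqref{eq:field} have a bounded sum. In particular, $G$ and its derivatives obey deterministic bounds.
\item[(P2)] The field is stationary, and $G(\bu)$ depends only on the marked Poisson points within distance $6$ of $\bu$.
\item[(P3)] Let $l(\bu)$ be the first level with a point of $\mathcal P_l$ at distance less than $1$ from $\bu$. It is geometric, with a parameter independent of $\bu$, so $\Ex\,l(\bu)^4\lesssim1$. Almost surely, $l(\cdot)$ is bounded on compact sets, since each level covers a given ball of radius $1/2$ with a fixed positive probability.
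\end{enumerate}

\subsection{Hellinger Inequalities}

\begin{lemma}\label{lem:path}
Let $\theta\in\R^D$ have i.i.d.\ entries of density $\vartheta^2$. Let $Y_t=\mu_t+\Phi_t\theta$ for $t\in[0,\delta]$, where $\mu_t$ and $\Phi_t$ are $C^1$ and $\Phi_t$ has full row rank. With $\Phi_t^+$ the pseudoinverse,
\[
\Hel^2(Y_0,Y_\delta)\lesssim\delta\int_0^\delta I_t\,dt,\qquad I_t:=|\Phi_t^+\dot\mu_t|^2+|\Phi_t^+\dot\Phi_t|^2 .
\]
The constant depends only on $\vartheta$. Replacing $\Phi_t^+$ by another right inverse can only increase $I_t$.
\end{lemma}
\begin{proof}
The root density of $\theta+\mathbf m+\mathbf E\theta$ is a smooth $L^2$-valued function of $(\mathbf m,\mathbf E)$ near zero. With $\eta_j=2\vartheta'(\theta_j)/\vartheta(\theta_j)$, its score in direction $(\mathbf m,\mathbf E)$ is, up to sign,
\[
\sum_jm_j\eta_j+\sum_jE_{jj}(\eta_j\theta_j+1)+\sum_{j\ne k}E_{jk}\eta_j\theta_k .
\]
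The variables $\eta_j$, $\theta_j$, and $\eta_j\theta_j+1$ are centered and square integrable. In the last sum, a term can be correlated only with itself and its transpose. So the score has second moment $\lesssim|\mathbf m|^2+|\mathbf E|^2$, independently of $D$. Next,
\[
Y_{t'}=\mu_t+\Phi_t\big(\theta+\Phi_t^+(\mu_{t'}-\mu_t)+\Phi_t^+(\Phi_{t'}-\Phi_t)\theta\big).
\]
Contraction gives $\Hel(Y_t,Y_{t'})\lesssim|t'-t|\sqrt{I_t}+o(|t'-t|)$ as $t'\to t$. Thus $t\mapsto\Hel(Y_0,Y_t)$ is continuous, with upper Dini derivative bounded by a multiple of the continuous function $\sqrt{I_t}$. Integrate and apply Cauchy--Schwarz. The last claim is the minimum-norm property of the pseudoinverse.
\end{proof}

\begin{lemma}\label{lem:cluster}
Let $\tau,h>0$. For $i$ in a finite set, let $q_i(t)\in\R$ and $\bu_i(t)\in\R^d$ be affine in $t\in[0,\delta]$, with $|\dot q_i|\le v_i/\tau$ and $|\dot\bu_i|\le v_i/h$. Suppose that the $\bu_i(t)$ are distinct for each $t$. Then $Y_t=(q_i(t)+G(\bu_i(t)))_i$ satisfies, for a constant $K_1$,
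\[
\Hel^2(Y_0,Y_\delta)\lesssim\delta(\tau^{-2}+h^{-2})\int_0^\delta\sum_iv_i^2\prod_{j\in\mathcal N_i(t)}\frac{K_1}{|\bu_i(t)-\bu_j(t)|^2}\,dt,
\]
where $\mathcal N_i(t)=\{j\ne i:|\bu_i(t)-\bu_j(t)|\le3\}$. If there is only one index, then $\Hel^2(Y_0,Y_\delta)\lesssim\delta^2v_1^2/\tau^2$.
\end{lemma}
\begin{proof}
For one index, stationarity reduces the problem to shifting $G(0)$ by at most $\delta v_1/\tau$. Given the Poisson processes, one coefficient enters $G(0)$ with weight $l(0)^{-2}$. Conditioning on all other coefficients gives $\Hel^2\le\|\vartheta'\|_{L^2}^2\,l(0)^4\delta^2v_1^2/\tau^2$. Now use convexity and (P3).

In general, condition on the Poisson processes, and let $l_0$ bound $l(\cdot)$ on all the paths. Let $\theta$ collect the finitely many coefficients whose level is at most $l_0$, whose degree is at most the number of indices, and whose bump meets a path. Condition on the others. Then $Y_t=\mu_t+\Phi_t\theta$. By (P1), the $i$-th rows of $\dot\mu_t$ and $\dot\Phi_t$ have norm $\lesssim v_i(\tau^{-1}+h^{-1})$.

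Fix $t$ and omit it from the notation. For each $i$, let $\bo_i\in\mathcal P_{l(\bu_i)}$ be the point at distance less than $1$ from $\bu_i$. The function
\[
\bu\mapsto\phi(\bu-\bo_i)\prod_{j\in\mathcal N_i}\frac{\langle\bu-\bu_j,\bu_i-\bu_j\rangle}{|\bu_i-\bu_j|^2}
\]
equals one at $\bu_i$ and zero at every other $\bu_j$. Its coefficient vector $\mathbf r_i$ in the basis of \eqref{eq:field} is therefore the $i$-th column of a right inverse of $\Phi_t$.

In the variable $(\bu-\bo_i)/4$, each linear factor has coefficients of $\ell^1$ norm at most $K_0/|\bu_i-\bu_j|$, for a constant $K_0$. This norm is submultiplicative, so
\[
|\mathbf r_i|\le l(\bu_i)^2\prod_{j\in\mathcal N_i}\frac{K_0}{|\bu_i-\bu_j|}.
\]
Columns that use different bumps are orthogonal. At most $1+|\mathcal N_i|\le2^{|\mathcal N_i|}$ columns use the bump of $\mathbf r_i$. Cauchy--Schwarz within each bump gives
\[
I_t\lesssim(\tau^{-2}+h^{-2})\sum_iv_i^2\,2^{|\mathcal N_i|}|\mathbf r_i|^2 .
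\]
Apply Lem.~\ref{lem:path}, and remove the conditioning by convexity and (P3). The claim follows with $K_1=2K_0^2$.
\end{proof}

\subsection{Testing Two Unmixing Rows}

\begin{proof}[Proof of Thm.~\ref{thm:lower}]
Take $m=1$ and $\delta=c\,\eps/\sqrt N$, with $c>0$ small. For $t\in\{0,\delta\}$, let $\W_t$ have first row $(\e_1+t\e_2)/\sqrt{1+t^2}$ and remaining rows $\e_2,\dots,\e_C$. Denote the first two rows of $\z_i$ by $\x_i(0)$ and $\bv_i$, and put $\x_i(t)=\x_i(0)+t\bv_i$. Under hypothesis $t$, let $\x_i(t)$ and rows $2,\dots,C$ of $\z_i$ have i.i.d.\ standard Laplace entries. The first source is then $\x_i(t)/\sqrt{1+t^2}$, and we absorb this scale into its labeling function. Asm.~\ref{asm:sources} holds for large $L$.

Since the Laplace root density is in $H^1$, the two laws of $(\z_1,\dots,\z_N)$ satisfy
\begin{align}
\Hel^2\lesssim N\delta^2\lesssim c^2.\label{eq:design}
\end{align}
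Fix admissible labeling functions for $m\ge2$. Given the signals, these labels are independent of the first and have the same law under both hypotheses. We may therefore ignore them.

\emph{The prior.}
Put $\tau=h^\beta$, and choose parameters as follows.
\begin{center}
\begin{tabular}{lcccc}
\toprule
Labels&$d$&$h$&$\mathsf p$&$\mathsf q$\\
\midrule
continuous, $\beta\ge1$&$T$&$N^{-1/T}$&$1$&$h^T$\\
continuous, $\beta<1$&$T$&$N^{-1/(T-2+2\beta)}$&$1$&$h^T$\\
binary, $\beta\ge1$&$T-1$&$N^{-1/(T-1+\beta)}$&$\tau$&$\tau h^{T-1}$\\
binary, $\beta<1$&$T$&$N^{-1/(T-2+2\beta)}$&$\tau$&$h^T$\\
\bottomrule
\end{tabular}
\end{center}
Assume for now that $\sigma\le\tau$. In every row of the table,
\begin{align}
N\mathsf q=\min\{1,h^2/\tau^2\},\qquad\tau^2/\mathsf p\asymp\eps^2.\label{eq:balance}
\end{align}
Let $\pi$ project onto the first $d$ coordinates, and define
\[
g(\x):=x_T+\tau G(\pi\x/h).
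\]
Under hypothesis $t$, the continuous label is $g(\x_i(t))$, clipped to $[-L,L]$, plus noise. The binary label is $\ind\{g(\x_i(t))>0\}$.

We check Asm.~\ref{asm:labels}. By (P1), $g$ has bounded $C^\beta$ norm on $\Ball_{11}$ and differs from $x_T$ by $O(\tau)=o(1)$. For binary labels with $\beta\ge1$, we also have $\partial_Tg=1$, so the boundary is a $C^\beta$ graph. This leaves only the volume condition for $\beta<1$.

For $r\ge h$, the $r$-neighborhood of the boundary lies in a slab of width $O(r+\tau)=O(r^\beta)$. For $r\le h$, it lies in a set $\{|g|\le K_2r\tau/h\}$, by the Lipschitz bound on $g$. Since $G(\x/h)$ has the law of $G(0)$, integrating over $x_T$ shows that this set has expected volume in $\Ball_{11}$ of order at most $r\tau/h=r^\beta(r/h)^{1-\beta}$. The factors $(r/h)^{1-\beta}$ are summable over dyadic $r\le h$. By Markov's inequality, Asm.~\ref{asm:labels} holds with prior probability at least $0.99$ when $L$ is large.

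\emph{Isolated and crowded trials.}
Draw the signals under hypothesis $0$. The event $\mathcal E=\{\max_i|\bv_i|\le\log^2N\}$ has probability tending to one. On it, for large $N$, we have $\delta|\bv_i|\le h$. For binary labels we also have $\delta|\bv_i|\le\tau$, because $\delta/\tau\lesssim(N\tau)^{-1/2}$.

For continuous labels, call every trial \emph{active}. For binary labels, call trial $i$ active if $|x_{i,T}(0)|\le K_3\tau$, where $K_3-2$ is the bound on $|G|$. On $\mathcal E$, inactive trials have the same deterministic label under both hypotheses. A trial is active with probability $\lesssim\mathsf p$, independently of $\bv_i$.

Put $\bu_i(t)=\pi\x_i(t)/h$ for $t\in[0,\delta]$. Almost surely, these points are distinct for every $t$. Restricted to the event that $j$ is active, $\bu_j(t)$ has density $\lesssim\mathsf q$. The active labels are obtained by a fixed Markov kernel from
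\[
Y_t=\big(x_{i,T}(t)/\tau+G(\bu_i(t))\big)_{i\text{ active}} .
\]
Call an active trial $i$ \emph{crowded} if $|\bu_i(0)-\bu_j(0)|\le14$ for another active $j$, and \emph{isolated} otherwise. On $\mathcal E$, each $\bu_i(t)$ moves by at most $1$. By (P2), given the signals, the isolated coordinates of $Y_t$ and the block of crowded coordinates are mutually independent. We apply Lem.~\ref{lem:cluster} to each of these factors. The isolated trials contribute $O(\delta^2N\mathsf p/\tau^2)$ to the expected squared Hellinger distance.

For the crowded block, fix $t$ and set
\[
\chi_{ij}:=\frac{\max\{K_1,256\}}{|\bu_i(t)-\bu_j(t)|^2}\,\ind\{j\text{ active},\ |\bu_i(t)-\bu_j(t)|\le16\}.
\]
On $\mathcal E$, a crowded trial $i$ has some $\chi_{ij}\ge1$. So its product in Lem.~\ref{lem:cluster}, even if empty, is at most $\prod_{j\ne i}(1+\chi_{ij})-1$. Given trial $i$, the $\chi_{ij}$ are independent. Their means are $O(\mathsf q)$, because $|\bu|^{-2}$ is locally integrable for $d\ge3$. As $N\mathsf q\le1$,
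\[
\Ex\Big[\prod_{j\ne i}(1+\chi_{ij})-1\ \Big|\ \z_i\Big]\le(1+O(\mathsf q))^N-1\lesssim N\mathsf q .
\]
Summing over trials and using \eqref{eq:balance}, we obtain
\begin{align}
\Ex\big[\ind_{\mathcal E}\Hel^2(Y_0,Y_\delta\mid\z_1,\dots,\z_N)\big]\lesssim\delta^2N\mathsf p\,\big(\tau^{-2}+N\mathsf q\,(\tau^{-2}+h^{-2})\big)\lesssim\frac{\delta^2N\mathsf p}{\tau^2}\lesssim c^2.\label{eq:total}
\end{align}
If instead $\sigma>\tau$, use $g(\x)=x_T$. Given the signals, the labels are then Gaussian with means differing by at most $\delta|\bv_i|$. The expected squared Hellinger distance between their laws is $\lesssim N\delta^2/\sigma^2\lesssim c^2$.

\emph{Conclusion.}
By \eqref{eq:design} and \eqref{eq:total}, or its Gaussian counterpart, the two mixture laws of the data have total variation $O(c)+o(1)$. This is at most $1/4$ for small $c$ and large $N$. The two first rows are at angle $\arctan\delta$. So any estimator has $\sin\angle(\hat\w_1,\w_1)\ge\delta/4$ with probability at least $3/8$ under one of the mixtures. Discarding prior mass $0.01$ outside the model leaves probability at least $1/4$.
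\end{proof}

\begin{proof}[Proof of Cor.~\ref{cor:amari}]
The rows of $\hat\W\A$ have norms bounded above and below. If the Amari distance is small, each row has one dominant entry of order one, and the column terms force these entries into distinct columns. Hence the Amari distance is comparable to the largest angle between the rows of $\hat\W$ and $\W$ under the best matching, whenever either quantity is small.

The matrices $\W_0$ and $\W_\delta$ above differ by an angle $\gtrsim\delta$ under every matching. For $M=C$, the claim therefore follows from Thm.~\ref{thm:upper} and the preceding proof. For $M<C$, tilt the unlabeled row $\e_C$ toward $\e_1$ by $\delta=c/\sqrt N$, keeping the labeling functions fixed. The law of the labels given the signals is unchanged, so \eqref{eq:design} alone gives the lower bound.
\end{proof}

\end{document}
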